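# Conservation Laws Break in Bursts: Symmetry and a Power Law for Loss Spikes near Interpolating Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetries of a neural network give conservation laws that stochastic gradient descent (SGD) breaks at finite learning rates. In normalized networks, this breaking is expected to balance weight decay in a steady state. We show that no such state forms near nondegenerate interpolating minima of the squared loss, at fixed learning rate, momentum and minibatch size, as the weight decay $\lambda$ tends to zero. On the time scale $1/\lambda$, the conservation laws cannot break appreciably without a loss spike whose height is independent of $\lambda$. Suppose further that weight decay perturbs every prediction and carries the network from stable to unstable minima. Then spikes begin when the *first* moment of the linearized dynamics loses stability. This is strictly after mean-square stability is lost, and while almost sure stability still holds. Until the first large excursion, the number of steps with loss above $\ell$ is $\ell^{-1/2+o(1)}$ for all $\lambda^2\lesssim\ell\ll1$. The exponent does not depend on the architecture, data or hyperparameters. For weight-normalized tanh networks of any depth trained with momentum, and almost all labels, scale symmetry guarantees the hypotheses from every stable interpolating minimum.

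## 1 Introduction

A geological fault under a slowly growing load can slide steadily or slip in earthquakes. The same average balance holds in both cases, so a balance law cannot tell them apart. Learning dynamics have a balance law of this kind. Kunin et al. (2021) showed that scale-invariant weights $\theta_{\mathcal A}$, trained with learning rate $\eta$ and weight decay $\lambda$, obey

$$|\theta_{\mathcal A}(t)|^2=e^{-2\lambda t}|\theta_{\mathcal A}(0)|^2+\eta\int_0^te^{-2\lambda(t-\tau)}|g_{\mathcal A}|^2\,d\tau\tag{1}$$

in their continuous-time model, where $g_{\mathcal A}$ is the gradient. The first term is the conservation law of gradient flow, damped by weight decay. The second is its breaking by finite steps, and it has to be measured along the run. The usual reading is that the two terms come into balance, after which each step rotates the weights by about $\sqrt{2\eta\lambda}$.

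This leaves a basic question open: *when, and in what increments, does SGD break its conservation laws?*

We answer it for the squared loss near nondegenerate minima that fit the data exactly. We study the discrete algorithm with its true minibatch noise. The learning rate, momentum and batch size are fixed, and $\lambda\to0$. Our main contributions are:

1. We show that minibatches give each moment of the linearized dynamics its own stability threshold (section 3).
2. We prove that the conservation laws cannot break appreciably on the time scale $1/\lambda$ while the loss stays small. This rules out a steady state at low loss (section 4).
3. When weight decay perturbs every prediction and drives the network to instability, we locate the onset of spikes at the first-moment threshold. Up to the first large excursion, we prove a power law with exponent $1/2$ for the loss (section 5).
4. We verify the hypotheses for deep weight-normalized networks with momentum, for almost all labels, and show that the spikes recur (section 6).

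## 2 Related work

Conservation laws of gradient flow were found for homogeneous networks by Du et al. (2018) and unified through symmetry by Kunin et al. (2021). Marcotte et al. (2025) bound their violation under SGD in terms of the step size. Ziyin et al. (2024) study the equilibria created by persistent gradient noise.

**Equilibrium of normalized networks.** The balance in (1) is developed by van Laarhoven (2017), Li et al. (2020), Wan et al. (2021) and Itin (2026). These accounts rely on a gradient or noise level that does not vanish. Lobacheva et al. (2021) observed repeated destabilizations instead, and explained them under assumed bounds on gradient norms. The closest rigorous work is Lyu et al. (2022). They show that *full-batch* descent with small weight decay sustains a small oscillation around a manifold of minima, and they leave SGD open. That oscillation is an instance of self-stabilization (Damian et al., 2023; Cohen et al., 2025). Theorem 1 shows that it has no minibatch analogue in our setting.

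**Stability and heavy tails.** The stability of a fixed minimum under SGD has been characterized in mean square (Wu et al., 2018), in higher moments (Ma & Ying, 2021) and almost surely (Chemnitz & Engel, 2024). Zhu et al. (2024) and Andreyev & Beneventano (2024) study spikes and stability thresholds empirically. Random affine recursions have power-law tails (Kesten, 1973). Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) applied this to SGD and obtained exponents that vary with the hyperparameters. Here the dynamics select the exponent, in the spirit of self-organized criticality (Bak et al., 1987).

**Tools.** Homogeneous test functions built from moment growth rates go back to Arnold (1984) and Baxendale & Stroock (1988). The rigidity step in Lemma 1 is related to semigroups with constant spectral radius (Protasov & Voynov, 2017). Projection onto a manifold of minima follows Li et al. (2022), and the flow (5) appears in Boursier et al. (2025). We prove the versions that we need.

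## 3 Minibatches Separate the Thresholds of Stability

**The algorithm.** Let $\Omega\subset\mathbb R^m$ be open, and let $r:\Omega\to\mathbb R^N$ be the $C^3$ vector of residuals on $N$ examples. Write

$$\mathcal L=\frac{|r|^2}{2N},\qquad J=\partial_\theta r,\qquad K=JJ^\top .$$

Fix $\eta>0$, momentum $\beta\in[0,1)$ and batch size $1\le S<N$. The batches $b_t$ are independent uniform $S$-subsets of the examples, and $I_b$ is the diagonal indicator matrix of $b$. The update is

$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\kappa J(\theta_t)^\top I_{b_t}\big(r(\theta_t)-\sigma\xi_t\big)-\eta\lambda\theta_t,\qquad\kappa=\frac\eta S.\tag{2}$$

Here

$$\varepsilon=\frac{\eta\lambda}{1-\beta},\qquad\sigma=\varepsilon^{1/\alpha},$$

and the fixed parameter $\alpha$ distinguishes two cases.

- **Plain SGD:** $\alpha=1$ and $\xi_t=0$. This is the main case.
- **Weak label noise:** $1<\alpha<2$, and the $\xi_t$ are uniform on $\{\pm1\}^N$, independent of each other and of the batches.

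In both cases $\sigma$ is the size of the additive perturbation in a step.

**Regular minima.** We call a zero $\zeta$ of $\mathcal L$ *regular* if $K(\zeta)$ is positive definite. When $\beta=0$ we also require that $S\ge2$ and that every row of $K(\zeta)$ has a nonzero off-diagonal entry. The regular zeros form a manifold $Z$. Let $\Pi$ be the orthogonal projection onto its tangent space $\ker J$.

**Moment growth.** At $\zeta\in Z$, the linearized update without perturbations acts on $(r_t,r_{t-1})$ by

$$M_b=\begin{pmatrix}(1+\beta)I-\kappa KI_b&-\beta I\\ I&0\end{pmatrix}.$$

For $p>0$ define

$$\Lambda_p(\zeta)=\lim_{n\to\infty}\big(\mathbb E\|M_{b_n}\cdots M_{b_1}\|^p\big)^{1/n}.$$

The limit exists by submultiplicativity. Mean-square stability is the condition $\Lambda_2<1$. If $\Lambda_p<1$ for some $p$, the products tend to zero almost surely. With a full batch all these conditions would coincide. With minibatches they do not.

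**Proposition 1. Separation of thresholds.** *If $\zeta\in Z$, $0<p<q$ and $\Lambda_q(\zeta)\le1$, then $\Lambda_p(\zeta)<1$. The sets where $\Lambda_p(\zeta)<1$ and where $\Lambda_p(\zeta)>1$ are open in $Z\times(0,\infty)$.*

Two thresholds could coincide only through equality in Jensen's inequality, which regularity excludes. See appendices A and B.

## 4 Conservation Laws Do Not Break Without Spikes

A steady state would need $1/\varepsilon$ steps of squared length about $\varepsilon$ in each unit of the slow time $s=\varepsilon t$. The next theorem forbids this.

**Theorem 1. No sustained small oscillations.** *Let $D\subset\Omega$ be compact, with every zero of $\mathcal L$ in $D$ regular. There is $\ell_0>0$, and for each $p\in(\alpha,2]$ there are $C,c>0$, all independent of $\lambda$, with the following property. Suppose that*

$$\max(\sigma^2,|\theta_0-\theta_{-1}|^2)\le\ell\le\ell_0 .$$

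*Let $\tau$ be a bounded stopping time with $\theta_t\in D$ and $\mathcal L(\theta_t)\le\ell$ for all $t<\tau$. Then*

$$\mathbb E\sum_{t<\tau}\Big(\mathcal L(\theta_t)^{p/2}+|\theta_{t+1}-\theta_t|^p\Big)\le C\big(\ell^{\alpha/2}+\varepsilon^{1+c}\,\mathbb E\tau\big).\tag{3}$$

No stability is assumed. To prove the theorem, we find at each minimum a moment for which every component of the linearization strictly grows or strictly decays. In either case a small function of the state has positive drift, and this bounds the sum. See appendix C.

**Charges.** Let $B$ be a symmetric matrix that generates a symmetry, so that $J(\theta)B\theta=0$ on $\Omega$. Its charge is $Q(\theta)=\langle\theta,B\theta\rangle$. Scale symmetry gives a squared norm, and rescale symmetry gives a difference of squared norms.

**Corollary 1.** *In the setting of Theorem 1,*

$$\mathbb E\max_{t\le\tau}\big|Q(\theta_t)-e^{-2\varepsilon t}Q(\theta_0)\big|\le C\big(\sqrt\ell+\varepsilon^{1+c}\,\mathbb E\tau\big).\tag{4}$$

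*Suppose also that $Q>0$ on $D$, as for the squared norm of a normalized channel. Then, for small $\lambda$, the first time at which $\mathcal L(\theta_t)>\ell_0$ or $\theta_t\notin D$ has expectation at most $C/\varepsilon$.*

Thus the integral in (1) becomes appreciable only if the loss does.

## 5 Weight Decay Selects a Threshold and a Power Law

Along $Z$, weight decay generates the flow

$$\frac{d\zeta}{ds}=-\Pi(\zeta)\zeta .\tag{5}$$

Since $B\zeta\in\ker J$, every charge satisfies $Q(\zeta(s))=e^{-2s}Q(\zeta(0))$. Define

$$s_-=\inf\{s:\Lambda_\alpha(\zeta(s))\ge1\},\qquad s_+=\inf\{s:\Lambda_\alpha(\zeta(s))>1\}.$$

These times agree if the flow crosses the threshold on first reaching it.

**Theorem 2. Onset and statistics of loss spikes.** *Let $\zeta:[0,T]\to Z$ solve (5), with $\Lambda_\alpha(\zeta(0))<1$ and $s_+<T$. If $\alpha=1$, assume that no entry of $J(\zeta)\zeta$ vanishes at $\zeta(s_+)$. Let $\lambda\to0$, with $\theta_0,\theta_{-1}\to\zeta(0)$.*

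*(i) **Quiet phase.** For every $s<s_-$, $\max_{t\le s/\varepsilon}|\theta_t-\zeta(\varepsilon t)|\to0$ in probability.*

*(ii) **Spikes.** For every $\gamma>0$ there is $\ell>0$, independent of $\lambda$, such that*

$$\liminf_{\lambda\to0}\ \mathbb P\big(\mathcal L(\theta_t)>\ell\text{ for some }t\le(s_++\gamma)/\varepsilon\big)\ge1-\gamma .$$

*(iii) **Power law.** Let $D\subset\Omega$ be a compact neighborhood of $\zeta([0,T])$ whose zeros are regular, and take $\ell_0$ from Theorem 1. Let $\tau_*$ be the first $t$ with $\mathcal L(\theta_t)>\ell_0$, $\theta_t\notin D$ or $t\ge T/\varepsilon$. Put $\mathcal N(\ell)=\#\{t<\tau_*:\mathcal L(\theta_t)>\ell\}$. For any $\ell=\ell(\lambda)\to0$ with $\ell\ge\sigma^2$,*

$$\frac{\log\mathcal N(\ell)}{\log(1/\ell)}\longrightarrow\frac\alpha2\qquad\text{in probability.}$$

See appendix D for the proof. We now discuss its content.

**The threshold.** For plain SGD, the onset is determined by $\Lambda_1=1$. Proposition 1 gives $\Lambda_2>1$ on an interval before $s_-$, so the network passes through mean-square unstable minima with vanishing loss. It also gives $\Lambda_p<1$ at $s_+$ for every $p<\alpha$. Spikes therefore begin at minima that are still linearly stable almost surely.

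**The exponent.** The following heuristic explains the value $1/2$. Weight decay perturbs the residual by about $\varepsilon$ per step. Where $\Lambda_p=1$, random batches amplify such a perturbation to size $x$ with probability about $(\varepsilon/x)^p$. Weight decay also sets the number of attempts, which is about $1/\varepsilon$. Spikes of fixed size thus first appear when $p$ has fallen to $1$. At that point $\varepsilon$ cancels, leaving $1/x=\ell^{-1/2}$ events.

**The equilibrium speed is rare.** For plain SGD, (3) shows that on average at most $\varepsilon^{-1/2-o(1)}$ steps before $\tau_*$ have length of order $\sqrt\varepsilon$ or more. The total number of steps is of order $1/\varepsilon$.

## 6 Scale Symmetry Makes Spikes Unavoidable

Theorem 2 requires the flow to become unstable. Scale symmetry forces this, because normalized weights shrink like $e^{-s}$ and the associated curvature grows like $e^{2s}$.

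Consider a fully connected network with any positive number of hidden layers and a linear readout $a$. A hidden unit with input $h$ computes $\chi(\langle\theta^j,(h,1)\rangle/|\theta^j|)$. The activation $\chi$ is smooth with nowhere vanishing derivative, as for tanh, sigmoid and softplus. Let $\Omega=\{\theta^j\ne0\text{ for all }j\}$, and let $r$ be the vector of outputs minus the labels $y$.

**Theorem 3. Normalized networks.** *Fix the inputs and let $0<\beta<1$. For Lebesgue almost every $y\in\mathbb R^N$:*

*(i) Every zero of $\mathcal L$ is regular. From every zero with $\Lambda_\alpha<1$, the hypotheses of Theorem 2 hold for some $T$. Any given zero has $\Lambda_\alpha<1$ when $\eta$ is small enough.*

*(ii) For every compact $D\subset\Omega$ there are $\ell,C,\lambda_0>0$ such that the following holds for $0<\lambda<\lambda_0$. From any state with $\theta_t\in D$ and $|\theta_t-\theta_{t-1}|^2\le\ell$, the loss exceeds $\ell$ within $C/\varepsilon$ steps with probability at least $1/2$.*

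By the conditional Borel–Cantelli lemma, a run that visits such states infinitely often almost surely has loss above $\ell$ infinitely often. Reducing $\lambda$ does not reduce this height. See appendix E.

## 7 Conclusion

Near regular interpolating minima and at small weight decay, minibatch SGD cannot break its conservation laws steadily. Under the hypotheses of Theorem 2, plain SGD obeys them up to the first-moment threshold and then produces spikes with a universal exponent.

The results have limits. The constants depend on the network, and the guaranteed spike height may be small. We do not describe the inside of a large spike. We do not cover crossings of ReLU kinks, normalization by minibatch statistics, or losses with a fixed positive noise level. The steady-state picture may well apply in that last regime.

## A Moment Growth of the Linearized Dynamics

Constants $C,c>0$ may change from line to line and never depend on $\lambda$. We write $\mathbb E_t$ for expectation given the trajectory up to time $t$.

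Let $r_t=r(\theta_t)$, $w_t=\beta(\theta_t-\theta_{t-1})$ and $X_t=(r_t,w_t)$. The state space is $\mathbb R^N\times\mathbb R^m$ if $\beta>0$, and $\mathbb R^N\times\{0\}$ if $\beta=0$. The linearized step is

$$A_b(\theta)(r,w)=(r+Jv,\beta v),\qquad v=w-\kappa J^\top I_br .$$

Fix $\zeta\in Z$. If $\beta>0$, the coordinates $(r,\ r-Jw/\beta,\ \Pi w)$ turn $A_b(\zeta)$ into $M_b\oplus\beta I$. If $\beta=0$, then $A_b=I-\kappa KI_b$, whose products have the same growth rates as those of $M_b$.

Join examples $i\neq k$ when $K_{ik}\ne0$. Each connected component gives an invariant summand of $M_b$, or of $A_b$ if $\beta=0$. We call these summands *blocks*. If $\Lambda_{p,j}$ is the growth rate on block $j$, then $\Lambda_p=\max_j\Lambda_{p,j}$.

Fix a block of dimension $d$, and restrict all matrices to it. Put

$$G_n=A_{b_n}\cdots A_{b_1},\qquad Pf(X)=\mathbb Ef(A_bX),\qquad u_p=\sum_{k=0}^{d-1}P^k|\cdot|^p .$$

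**Lemma 1.**

*(a) The $A_b$ have no common proper nonzero invariant subspace.*

*(b) For all $n\ge0$, $\ c\Lambda_{p,j}^n|X|^p\le P^nu_p(X)\le C\Lambda_{p,j}^n|X|^p$.*

*(c) The function $p\mapsto\Lambda_{p,j}^{1/p}$ is continuous and nondecreasing, and equals $1$ at most once.*

*Proof.* (a) Since $S<N$, the $I_b$ span the diagonal matrices. The algebra generated by the $KI_b$ therefore contains each $Ke_ie_i^\top$. Multiplying along paths in the connected graph gives every $Ke_ie_k^\top$. As $K$ is invertible, this is the full matrix algebra. This settles $\beta=0$.

For $\beta>0$, let $T_b=(1+\beta)I-\kappa KI_b$. An invariant subspace is preserved by $M_b+\beta M_b^{-1}=\operatorname{diag}(T_b,T_b)$, hence by $\operatorname{diag}(F,F)$ for every matrix $F$. It is also preserved by $M_b-M_{b'}=\operatorname{diag}(T_b-T_{b'},0)$, which is nonzero for some $b,b'$. Multiplying on both sides and adding gives every $\operatorname{diag}(F,0)$, and hence every $\operatorname{diag}(0,F)$. With the invertible off-diagonal blocks of $M_b$, these generate all matrices.

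(b) Let $\mu_n=\mathbb E\|G_n\|^p$. Submultiplicativity gives $\mu_n\ge\Lambda_{p,j}^n$. By (a), the images of any $X\ne0$ under products of length less than $d$ span the block. Compactness then gives

$$\sum_{k<d}\mathbb E|FG_kX|^p\ge c\|F\|^p|X|^p$$

for every matrix $F$. Taking $F$ to be an independent copy of $G_n$ yields the first inequality in

$$c\mu_nu_p\le P^nu_p\le C\mu_nu_p,$$

and the second is immediate. Iterating gives $(c\mu_n)^k\le C\mu_{kn}$. Taking $k$th roots shows $\mu_n\le C\Lambda_{p,j}^n$, which proves (b).

(c) A batch omitting an example of the component has eigenvalue $1$, so $\Lambda_{p,j}>0$. By Hölder's inequality, $\log\Lambda_{p,j}$ is convex in $p$, hence continuous, and $\Lambda_{p,j}^{1/p}$ is nondecreasing.

Suppose that $\Lambda_{p,j}=\Lambda_{q,j}=1$ with $p<q$. The $\mu_n$ are bounded, so the functions $P^nu_p$ are equicontinuous on bounded sets. A subsequence of their Cesàro averages converges to a continuous even function $h_p$, homogeneous of degree $p$, with $Ph_p=h_p$ and $h_p\asymp|X|^p$. Construct $h_q$ likewise.

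Put $n_p=h_p^{1/p}$ and $n_q=h_q^{1/q}$, scaled so that $\max n_p/n_q=1$. The set $\mathcal K=\{n_p=n_q=1\}$ is nonempty, compact and symmetric, and it omits $0$. For $X\in\mathcal K$,

$$1=\mathbb E\,n_p(A_bX)^p\le\mathbb E\,n_q(A_bX)^p\le\big(\mathbb E\,n_q(A_bX)^q\big)^{p/q}=1 .$$

Equality forces $A_b\mathcal K\subset\mathcal K$ for every $b$. By (a), $\mathcal K$ spans the block. The norms of all products are therefore bounded above and away from zero, so every moment has growth rate $1$.

*Case $\beta>0$.* Repeat the construction with $(p,q)=(2,4)$. Now $h_2$ and $h_4$ are polynomials, so $\mathcal K$ is a real algebraic set. Since $A_b$ is invertible, the sets $A_b^n\mathcal K$ form a decreasing chain of algebraic sets. The chain stabilizes by Hilbert's basis theorem, so $A_b\mathcal K=\mathcal K$. Then $A_b$ preserves the convex hull of $\mathcal K$, which has finite positive volume. This contradicts $\det A_b=\beta^{d/2}<1$.

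*Case $\beta=0$.* The $A_b$ are self-adjoint for the inner product $\langle r,K^{-1}r'\rangle$. Their powers are bounded, so they are contractions in its norm. Choose $X\in\mathcal K$ of least norm. All its images $Y$ under products have that same norm, so $A_b^2Y=Y$. These images span the block, and thus $A_b^2=I$.

Every nonzero eigenvalue of $\kappa KI_b$ is then $2$. The principal submatrix of $\kappa K$ on the examples of $b$ in this component is therefore $2I$. This fails for a batch containing two joined examples. ∎

Part (c), applied to each block, proves the first claim of Proposition 1.

## B Test Functions

For $\theta_t$ in a compact subset of $\Omega$ and $|X_t|+\sigma$ small, (2) and Taylor's theorem give

$$|\theta_{t+1}-\theta_t|+|X_{t+1}|\le C(|X_t|+\sigma),\qquad|w_{t+1}|\le\beta|w_t|+C(|r_t|+\sigma),\tag{6}$$

$$X_{t+1}=A_{b_t}(\theta_t)X_t+\sigma f_t(\theta_t)+O(|X_t|^2)+o(\sigma).\tag{7}$$

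The forcing is $f_t=(Jv,\beta v)$, with $v=-(1-\beta)\theta$ if $\alpha=1$ and $v=\kappa J^\top I_{b_t}\xi_t$ if $\alpha>1$. It is bounded.

Call $p$ *admissible* at $\zeta$ if no $\Lambda_{p,j}(\zeta)$ equals $1$. By Lemma 1, all but finitely many $p$ are admissible. Call a block *growing* if $\Lambda_{p,j}>1$ and *decaying* if $\Lambda_{p,j}<1$.

For admissible $p$, Lemma 1(b) gives $n$ such that $P^nu_p\ge2u_p$ on growing blocks and $P^nu_p\le u_p/2$ on decaying ones. On block $j$ set $\varphi^{(j)}=\sum_{k<n}P^ku_p$, which is comparable to the $p$th power of the norm. Define

$$\varphi=C_0\Big(\sum_{j\text{ growing}}\varphi^{(j)}-\sum_{j\text{ decaying}}\varphi^{(j)}-|\Pi w|^p\Big).$$

This function is continuous and homogeneous of degree $p$. Since $P\varphi^{(j)}-\varphi^{(j)}=P^nu_p-u_p$, a large $C_0$ gives

$$P\varphi-\varphi\ge2|X|^p.\tag{8}$$

**Lemma 2.** *There are a neighborhood $U$ of $\zeta$ and constants $\delta_1>0$, $R\ge1$ such that, for $\theta_t\in U$ and $|X_t|\le\delta_1$,*

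$$\mathbb E_t\varphi(X_{t+1})-\varphi(X_t)\ge|X_t|^p-C\sigma^p\mathbf 1\{|X_t|\le R\sigma\}.\tag{9}$$

*Proof.* If $|X_t|>R\sigma$, then (7) places $X_{t+1}/|X_t|$ within $C(|\theta_t-\zeta|+\delta_1+1/R)$ of $A_{b_t}(\zeta)X_t/|X_t|$. Apply (8), homogeneity and uniform continuity on bounded sets. If $|X_t|\le R\sigma$, every term is $O(\sigma^p)$ by (6). ∎

**Openness in Proposition 1.** We have $\Lambda_p<1$ exactly when $\mathbb E\|M_{b_n}\cdots M_{b_1}\|^p<1$ for some $n$, which is an open condition.

If $\Lambda_p(\zeta)>1$, choose an admissible $p'<p$ with $\Lambda_{p'}(\zeta)>1$, and form $\varphi$ for $p'$. At all nearby zeros, (8) and continuity give $P\varphi\ge\varphi+|X|^{p'}\ge(1+c)\varphi$. Since $\varphi$ is positive somewhere, iteration gives $\Lambda_{p'}>1$ there. Monotonicity extends this to all larger exponents. ∎

**Gluing.** Let $\Gamma\subset Z$ be compact, with an admissible exponent chosen at each point. Cover $\Gamma$ by finitely many neighborhoods $U_i$ from Lemma 2, with functions $\varphi_i$ of degrees $p_i\in[q,p]$. Take Lipschitz functions $\psi_i\ge0$, supported in $U_i$, that sum to one near $\Gamma$. Put

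$$\Phi_t=\sum_i\psi_i(\theta_t)\varphi_i(X_t).$$

For $\theta_t$ near $\Gamma$ and $|X_t|$ small, (9) gives

$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge|X_t|^p-C\sigma^q\mathbf 1\{|X_t|\le R\sigma\}-C(|X_t|+\sigma)^{1+q}.\tag{10}$$

The last term bounds the change in the $\psi_i$, using (6).

If $\Lambda_p<1$ throughout $\Gamma$, we can use the exponent $p$ everywhere. Then $\Psi_t=-\Phi_t$ satisfies, in the same region after shrinking it,

$$\Psi_t\asymp|X_t|^p,\qquad\mathbb E_t\Psi_{t+1}-\Psi_t\le-\tfrac12|X_t|^p+C\sigma^p\mathbf 1\{|X_t|\le R\sigma\}.\tag{11}$$

## C Bounding the Breaking of Conservation Laws

**Proof of Theorem 1.** If $D$ contains no zero, take $\ell_0<\min_D\mathcal L$. Otherwise glue over $\Gamma=D\cap Z$ with exponents in $(\alpha,p)$, and let $q>\alpha$ be the least one used. If $\theta_t\in D$ and $|X_t|$ is small, then $\theta_t$ is near $\Gamma$. Hence

$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge|X_t|^p-C|X_t|^{1+q}-C\sigma^q,\qquad|\Phi_t|\le C|X_t|^\alpha.\tag{12}$$

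The required smallness of $|X_t|$ depends on $p$. However, when $|X_t|$ is bounded below, (12) holds simply by enlarging $C$. So it holds on a range $|X_t|\le\delta_0\le1$ that is independent of $p$.

First take $p=2$. Since $1+q>2$, we can decrease $\delta_0$ so that $C|X_t|^{1+q}\le|X_t|^2/2$. Fix this $\delta_0$. Suppose $\sigma\le\delta\le\delta_0$, and let $\tau$ be a bounded stopping time with $\theta_t\in D$ and $|X_t|\le\delta$ for $t<\tau$. If $\tau>0$, then $|X_\tau|\le C\delta$. Summing (12) gives, for $p=2$,

$$\mathbb E\sum_{t<\tau}|X_t|^p\le C\big(\delta^\alpha+\varepsilon^{1+c}\,\mathbb E\tau\big),\tag{13}$$

because $\sigma^q=\varepsilon^{q/\alpha}$. For any other $p\in(\alpha,2)$, sum (12) and use the case $p=2$ to bound the term $|X_t|^{1+q}\le|X_t|^2$. This proves (13) for all $p\in(\alpha,2]$.

Under the hypotheses of the theorem, the second bound in (6) gives $|X_t|\le C\sqrt\ell$ for $t<\tau$. Choose $\ell_0$ so that $C\sqrt{\ell_0}\le\delta_0$. Then (13) and the first bound in (6) give (3). ∎

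**Proof of Corollary 1.** Set $\bar\theta_t=\theta_t+w_t/(1-\beta)$. The update becomes

$$\bar\theta_{t+1}-\bar\theta_t=-\frac\kappa{1-\beta}J(\theta_t)^\top I_{b_t}(r_t-\sigma\xi_t)-\varepsilon\theta_t.\tag{14}$$

Since $J(\theta_t)B\theta_t=0$, $|\bar\theta_t-\theta_t|\le C|X_t|$ and $\varepsilon\le\sigma$,

$$Q(\bar\theta_{t+1})-Q(\bar\theta_t)=-2\varepsilon Q(\theta_t)+O(|X_t|^2+\sigma^2).\tag{15}$$

We may replace $Q(\theta_t)$ by $Q(\bar\theta_t)$ within the same error. Solving this recursion and applying (13) gives (4).

If $Q>0$ on $D$, let $\tau$ be the stated exit time truncated at $n$. Summing (15) gives $c\varepsilon\,\mathbb E\tau\le C+C\varepsilon^{1+c}\,\mathbb E\tau$. For small $\lambda$ this implies $\mathbb E\tau\le C/\varepsilon$. Let $n\to\infty$. ∎

## D Deriving the Threshold and the Power Law

Let $\zeta:[0,T]\to Z$ solve (5). For $T'\le T$ and small $\rho\ge\delta>0$, let $\tau=\tau(\delta,\rho,T')$ be the first $t$ at which

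$$|X_t|>\delta,\qquad|\theta_t-\zeta(\varepsilon t)|>\rho,\qquad\text{or}\qquad t=\lfloor T'/\varepsilon\rfloor .$$

Whenever we use $\tau$, we assume $\sigma\le\delta$ and $|\theta_0-\zeta(0)|+|X_0|\le\delta$.

### D.1 Following the flow

**Lemma 3.** *For $t\le\tau$, with $C$ independent of $\delta$ and $\rho$,*

$$|\theta_t-\zeta(\varepsilon t)|\le C\Big(|\theta_0-\zeta(0)|+|X_0|+|X_t|+\sum_{k<t}|X_k|^2+\frac{\sigma^2}\varepsilon\Big).$$

*Proof.* The nearest-point projection $\pi$ onto $Z$ is $C^2$ near the curve, and its derivative on $Z$ is $\Pi$. Let $z_t=\pi(\bar\theta_t)$. Since $J$ has full rank, $|\theta_t-z_t|\le C|X_t|$. Therefore

$$D\pi(\bar\theta_t)=\Pi(z_t)+O(|X_t|),\qquad\Pi(z_t)J(\theta_t)^\top=O(|X_t|).$$

Equation (14) gives $z_{t+1}=z_t-\varepsilon\Pi(z_t)z_t+O(|X_t|^2+\sigma^2)$. The points $\zeta(\varepsilon t)$ satisfy the same recursion with error $O(\varepsilon^2)$. Apply the discrete Gronwall inequality. ∎

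Note that $\sigma^2/\varepsilon\to0$, because $\alpha<2$.

### D.2 Leaving an unstable minimum

**Lemma 4.** *Let $z\in Z$ have $\Lambda_\alpha(z)>1$. If $\alpha=1$, assume that no entry of $J(z)z$ vanishes. There are $p<\alpha$, a neighborhood $U$ of $z$ and $\delta_1>0$ such that, for small $\lambda$ and any initial state, the first time $\nu$ with $\theta_t\notin U$ or $|X_t|>\delta_1$ satisfies*

$$\mathbb E\nu\le C\sigma^{-p}=o(1/\varepsilon).$$

*Proof.* Choose an admissible $p<\alpha$ with $\Lambda_p(z)>1$. Take $\varphi,U,\delta_1,R$ from Lemma 2. Call $\{|X|\le R\sigma\}$ the *floor*, and let $H=\max_{|Y|\le R}\varphi(Y)\ge0$.

*Step 1: the rescaled recursion.* Consider $Y_{n+1}=A_{b_n}(z)Y_n+f_n(z)$. We claim that $\sup_n\mathbb E\varphi(Y_n)=\infty$ for every $Y_0$.

On decaying blocks and in the coordinate $\Pi w$, $Y_n$ is a sum of matrix products applied to bounded vectors. The $p$th moments of these products decay geometrically. Hence the negative terms of $\varphi(Y_n)$ have bounded expectation.

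Fix a growing block. We find two sample histories of equal length that lead to different states on it. If $\alpha>1$, flip the noise sign of a sampled example in that component. If $\alpha=1$, the residual part of $Y_n$, again written $r_n$, satisfies

$$r_2=(1+\beta)r_1-\beta r_0-\kappa KI_{b_1}r_1-(1-\beta)J(z)z .$$

So one of $r_0,r_1,r_2$ has a nonzero entry $i$ in the component. At that step, a batch containing $i$ and a batch omitting $i$ lead to different states.

Continue both histories with the same samples. Their difference on the block evolves linearly, and its $p$th moment is unbounded by Lemma 1(b). Both histories have positive probability, so the $p$th moment of $Y_n$ on this block is unbounded. This proves the claim.

*Step 2: leaving the floor.* By Step 1, each $Y_0$ with $|Y_0|\le R$ has a finite history leading to $\varphi>H+2$. By continuity and compactness, histories of length at most some $n_0$ suffice. Shrink $U$ and take $\lambda$ small. Then (7) shows that, from any floor state, with probability at least $c$ we reach within $n_0$ steps either the time $\nu$ or a state with $\varphi(X)\ge(H+1)\sigma^p$.

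*Step 3: amplification.* From such a state, run until $\nu$ or until the process returns to the floor. By (9), $\varphi(X_t)$ is meanwhile a bounded submartingale with drift at least $(R\sigma)^p$, so this stage ends almost surely. Optional stopping gives

$$(H+1)\sigma^p\le H\sigma^p+C\,\mathbb P(\text{the stage ends at }\nu).$$

Each attempt from the floor thus ends at $\nu$ with probability at least $c\sigma^p$, and contains at most $n_0+1$ floor steps. The expected number of floor steps before $\nu$ is therefore at most $C\sigma^{-p}$.

Summing (9) now gives $\mathbb E\sum_{t<\nu}|X_t|^p\le C$. So the expected number of steps above the floor is also at most $C\sigma^{-p}$. ∎

**Lemma 5.** *Suppose $\zeta(s_1)$ satisfies the hypotheses of Lemma 4 for some $s_1<T'$, and let $\gamma>0$. For all sufficiently small $\rho$, then all sufficiently small $\delta$, and then all sufficiently small $\lambda$,*

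$$\mathbb P(|X_\tau|>\delta)\ge1-\gamma,$$

*uniformly over the allowed initial states.*

*Proof.* Take $\rho$ so small that $s_1+\rho<T'$ and the closed $\rho$-neighborhood of $\zeta([s_1,s_1+\rho])$ lies in $U$. Take $\delta\le\delta_1$. We bound the other two ways of stopping.

By Lemma 3 and (13), the expected maximal tracking error up to $\tau$ is at most $C\delta+o(1)$. It exceeds $\rho$ with probability at most $C\delta/\rho+o(1)$.

To reach time $\lfloor T'/\varepsilon\rfloor$, the process must stay in $U$ with $|X_t|\le\delta_1$ for at least $\rho/\varepsilon-2$ steps from time $\lceil s_1/\varepsilon\rceil$. By Lemma 4 and Markov's inequality, this has probability $o(1)$. Choose $\delta$ so that $C\delta/\rho\le\gamma/2$. ∎

### D.3 Proof of Theorem 2

**Quiet phase.** Let $s<s_-$. By Proposition 1 and compactness, some $p\in(\alpha,2)$ has $\Lambda_p<1$ on $\zeta([0,s])$. Fix small $\rho,\delta$ and take $T'=s$. Summing (11) gives

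$$\mathbb E\sum_{t<\tau}|X_t|^p\le C\big(|X_0|^p+\sigma^p/\varepsilon\big)\to0 .$$

With (6), both $\max_{t\le\tau}|X_t|$ and $\sum_{t<\tau}|X_t|^2$ tend to zero in probability. By Lemma 3, so does the tracking error. Hence $\tau=\lfloor s/\varepsilon\rfloor$ with probability tending to one, which proves (i).

**Spikes.** There are times $s_1$ arbitrarily close to $s_+$ at which Lemma 4 applies. So Lemma 5 applies for every $T'\in(s_+,T]$. Take $T'\le s_++\gamma$.

If $\mathcal L(\theta_t)\le\ell$ for all $t\le\tau$, then (6) gives $|X_\tau|\le C\sqrt\ell+o(1)$. Choose $\ell$ with $C\sqrt\ell<\delta/2$. Lemma 5 then proves (ii).

**Power law, upper bound.** For every $p\in(\alpha,2]$, Theorem 1 gives

$$\mathbb E\mathcal N(\ell)\le\ell^{-p/2}\,\mathbb E\sum_{t<\tau_*}\mathcal L(\theta_t)^{p/2}\le C\ell^{-p/2}.$$

Markov's inequality, with $p$ arbitrarily close to $\alpha$, gives the upper bound.

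**Power law, lower bound.** Fix $0<p'<p<\alpha$ and $\gamma>0$. By openness, $s_+>0$ and $\Lambda_\alpha\le1$ on $\zeta([0,s_+])$. Proposition 1 then gives $T'\in(s_+,T]$ with $\Lambda_p<1$ on $\zeta([0,T'])$. Choose $\rho,\delta$ so small that Lemma 5 holds, that $\tau\le\tau_*$, and that all states up to and including $\tau$ lie in the region of (11).

Put $x=R'\sqrt\ell$ for a large constant $R'\ge R$. Then $x\ge R\sigma$ and $x\to0$. An *excursion* is a maximal interval of times $t<\tau$ with $|X_t|>x$. By (6), an excursion that does not start at time $0$ starts with $|X_t|\le Cx$. During an excursion, $\Psi_t$ is a nonnegative supermartingale. So the probability that one of the first $k$ excursions ends by exceeding $\delta$ is at most

$$C\big(|X_0|^p+kx^p\big)/\delta^p .$$

For $k=\lceil\ell^{-p'/2}\rceil$ this tends to zero.

On the other hand, $|X_\tau|>\delta$ with probability at least $1-\gamma$. Since $Cx<\delta$ for small $\lambda$, this can happen only at the end of an excursion. With probability at least $1-\gamma-o(1)$, there are therefore more than $k$ times $t<\tau$ with $|X_t|>x$.

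It remains to pass from $X_t$ to the loss. Choose $n=O(\log(1/\ell))$, $n\ge1$, with $\beta^n\le\sqrt\ell$. If $n\le t<\tau$ and the loss is at most $\ell$ throughout $[t-n,t]$, then (6) gives $|X_t|\le C\sqrt\ell\le x$. So each time with $|X_t|>x$ is less than $n$, or lies at most $n$ steps after a time with loss above $\ell$. Hence

$$\mathcal N(\ell)\ge\frac{k}{n+1}-1 .$$

Letting $\gamma\to0$ and $p'\uparrow\alpha$ proves (iii). ∎

## E Normalized Networks

**Proof of Theorem 3(i).** By Sard's theorem, almost every $y$ is a regular value of the output map. We may also assume that the entries of $y$ are nonzero and not all equal. Then $K$ is positive definite at every zero, so every zero is regular because $\beta>0$.

The output is invariant under scaling each $\theta^j$ and is linear in $a$. Euler's identity gives $J(\zeta)\zeta=y$ at every zero, and no entry of $y$ vanishes.

Next we show that, at every zero, $r$ has a nonzero derivative in some normalized weight. Let $h_i$ be the input of example $i$ to the last hidden layer. Since $y$ is not constant, the $h_i$ are not all equal, and some unit $j$ of that layer has $a_j\ne0$. With $u=\theta^j/|\theta^j|$,

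$$\frac{\partial r_i}{\partial\theta^j}=\frac{a_j\,\chi'(\langle u,(h_i,1)\rangle)}{|\theta^j|}\,(I-uu^\top)(h_i,1).$$

The vectors $(h_i,1)$ are not all parallel, so this is nonzero for some $i$.

Along (5), $|\zeta|$ is nonincreasing and $|\zeta^j(s)|=e^{-s}|\zeta^j(0)|$. On bounded time intervals the flow stays in a compact subset of $Z$, so it exists for all time. Rescaling each $\zeta^j(s)$ to unit length gives a point in a fixed compact set of zeros. On that set, $\sum_j\|\partial r/\partial\theta^j\|^2$ is bounded below. Undoing the rescaling gives

$$\operatorname{tr}K(\zeta(s))\ge ce^{2s}.$$

So the largest spectral radius $\varrho$ among the $M_b$ tends to infinity. Repeating one batch shows that $\Lambda_\alpha\ge\binom NS^{-1}\varrho^\alpha$. Thus $s_+<\infty$ from every zero, and any $T>s_+$ will do.

Finally, fix a zero and consider the linearized dynamics. Put $v=Jw$, $\bar r=r+v/(1-\beta)$ and $V=\langle\bar r,K^{-1}\bar r\rangle+|v|^2$. In one step, the expected change of $V$ is

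$$-\frac{2\eta}{N(1-\beta)}\langle\bar r,r\rangle-(1-\beta^2)|v|^2+O(\eta|v||r|+\eta^2|r|^2).$$

For small $\eta$ this is at most $-c\eta V$. Hence $\Lambda_2<1$, and so $\Lambda_\alpha<1$. ∎

**Proof of Theorem 3(ii).** By the proof of (i), the flow from every zero reaches a point satisfying Lemma 4. Lemma 5 does not require a stable starting point. Apply it with $\gamma=1/2$ at each point of the compact set $D\cap Z$. Choose finitely many of these points $z_i$, with constants $\delta_i,T_i$, such that the open balls of radius $\delta_i/2$ around them cover $D\cap Z$.

Take $\ell$ small, and then $\lambda_0$ small. If the initial loss exceeds $\ell$, there is nothing to prove. Otherwise $|X|\le C\sqrt\ell$, and the state satisfies $|\theta-z_i|+|X|\le\delta_i$ for some $i$. With probability at least $1/2$, Lemma 5 gives $|X_\tau|>\delta_i$ within $T_i/\varepsilon$ steps. If the loss had stayed at most $\ell$ up to that time, (6) would give $|X_\tau|\le C\sqrt\ell<\delta_i$. So the loss has exceeded $\ell$. ∎
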